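# Search Lower Bounds for Learning Well-Founded Grammars from Representative Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of a Well-Founded Grammar from a representative set and a generalization set to which the grammar is conformal. We prove that these hypotheses alone admit no learning algorithm, even when representatives have at most two words and other examples at most three. On such data of size $\ell$, any procedure that always eventually proposes a grammar for a correct language must, in the worst case, first propose $2^{\Omega(\ell)}$ wrong ones. The bound is unconditional and optimal up to the constant in the exponent. Restricted to LR($k$) targets, the problem is NP-hard for a fixed $k$. If the target is also non-terminally separated, which excludes chain rules, it can be computed in polynomial time from the representative set alone.

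## 1 Introduction

One way to make grammar induction feasible is to give the learner a few well-chosen phrases together with their categories. This is the approach of Lexicalized Well-Founded Grammars (Muresan and Rambow, 2007; Muresan, 2011). Muresan (2012) isolates their context-free backbone, the Well-Founded Grammars (WFGs). The learner receives a *representative set*, with one simplest example per rule, and a *generalization set* to which the target is *conformal*. The Learnability Theorem of that paper states that a greedy algorithm then computes the top of a grammar lattice. A closing remark notes that some rules can be made either left or right recursive, and proposes fixing a direction as one remedy.

That paper also lists non-terminal separability (Boasson and Sénizergues, 1985; Clark, 2006) among its assumptions. However, the property does not appear in the statement of the theorem, and the running example does not have it. We therefore consider both readings.

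With separability, the theorem can be strengthened: the generalization set is unnecessary (Theorem 1). Without it, no algorithm can make the theorem true. For data whose representatives have at most two words and whose other examples have at most three, we show that:

1. The conformal choices of direction for $n$ recursive rules can be exactly the $n$-bit strings that a given Turing machine does not accept (Theorem 2).
2. Every correct search procedure makes $2^n-1$ wrong guesses on some data of size $O(n)$ having a *unique* conformal grammar. This holds even if it has unlimited time and may guess arbitrary context-free grammars (Theorem 3).
3. The problem remains NP-hard for LR(17) targets (Theorem 4).

With longer, overlapping representatives, it is NP-hard merely to find a grammar that has the given representative set and covers the examples. This holds even if the examples include every phrase of the target (Theorem 5).

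We know of no published lower bound for this model. Hardness of fitting small automata to examples goes back to Gold (1978). Andreas (2012) gives an exponential query bound for grammars with binary parameters, and Arenas et al. (2025) show that sample bounds for generating from context-free languages are not computable. Those two results concern how much information a learner needs, whereas in Theorem 3 the data already determine the target. Lee et al. (2026) resolve associativity in practice by asking a user to choose between trees.

We borrow two classical ideas: the reduction from Post's correspondence problem to ambiguity (Cantor, 1962; Floyd, 1962), and the use of the recursion theorem against a learner (e.g., Case and Smith, 1983). Our contribution is a construction that meets the conformal property while leaving only the directions of recursion open.

## 2 Well-Founded Grammars and Their Data

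We follow the definitions of Muresan (2012).

**Definition 1.** *A WFG is a context-free grammar $G$ with start symbol $S$, without empty rules or cycles, such that:*

1. *The nonterminals are divided into preterminals and categories.*
2. *The lexicon $P_\Sigma$ rewrites preterminals as single terminals (words). The remaining rules, $P_G$, rewrite categories as strings of nonterminals.*
3. *The nonterminals have a partial order with greatest element $S$. The left-hand side of each rule of $P_G$ is comparable with every symbol on its right. Each category has a rule whose right-hand symbols are all strictly below it.*

A *rule* of a WFG will mean a member of $P_G$. We identify grammars that differ only in the order. When words and preterminals are in bijection, we use the same symbol for both.

An *observable* is a pair $\langle w,A\rangle$ in which the category $A$ derives the string of words $w$. We write $Ob(G)$ for the set of observables and $L(G)$ for the language of $S$. A grammar is *unambiguous* if no observable has two parse trees. This is the usual notion when every category is reachable from $S$, as in all the targets we construct.

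Figure 1 gives our running example, two grammars for numerals with a digit $e$ and a sign $s$. Both are unambiguous. Direction 0 generates $\{e,se\}e^*$ and direction 1 generates $e^*\{e,se\}$. Thus only direction 0 derives $see$, and only direction 1 derives $ese$.

| $E_R$ | $E_{gen}-E_R$ | Direction 0 | Direction 1 |
|---|---|---|---|
| $\langle e,N\rangle$ | | $N\to e$ | $N\to e$ |
| $\langle se,N\rangle$ | | $N\to s\,e$ | $N\to s\,e$ |
| $\langle ee,N\rangle$ | $\langle eee,N\rangle$ | $N\to N\,e$ | $N\to e\,N$ |

Figure 1: Two WFGs with the same data

### 2.1 Properties and Assumptions for WFG Learning

**1) Representative set.** The *height* of a rule is the least height of a parse tree with that rule at its root. A set $E_R$ of observables is *representative* for $G$ if it is in bijection with the rules, each rule being matched with the yield and root category of one of its trees of least height. Every rule used below the root of such a tree has smaller height than the root rule.

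**2) Generalization set.** This is a finite set $E_{gen}\supseteq E_R$ of examples $\langle w,A\rangle$. A grammar $G$ *covers* it if $E_{gen}\subseteq Ob(G)$. For a rule $r$ of $G$, the set $\mathbb S(r)$ consists of the examples that have a tree in $G$ with $r$ at the root.

**3) Specialization and generalization.** A *specialization step* replaces a rule $r_g=A\to\alpha B\gamma$ by $r_s=A\to\alpha\beta\gamma$, where $B\to\beta$ is another rule. It is allowed if $r_g$ and $r_s$ derive a common representative. A *generalization step* is the inverse operation.

**4) Conformal property.** A WFG $G$ is *conformal* to $E_{gen}$ if:

- (a) it is unambiguous and covers $E_{gen}$;
- (b) no generalization step from $G$ has $\mathbb S(r_s)\subsetneq\mathbb S(r_g)$;
- (c) every specialization step from $G$, or from a grammar specialized from $G$, has $\mathbb S(r_s)\subsetneq\mathbb S(r_g)$.

The learner's *data* are $P_\Sigma$, $S$, $E_R$ and $E_{gen}$. Their *size* is $|P_\Sigma|$ plus the total number of words in the examples. A **top** of the data is a WFG with this lexicon and start symbol that has $E_R$ as a representative set and is conformal to $E_{gen}$. The hypothesis of the Learnability Theorem is that a top exists.

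**5) Separability.** A grammar is *non-terminally separated* (NTS) if, for all nonterminals $A$ and $B$, the derivations $A\Rightarrow^*\alpha\beta\gamma$ and $B\Rightarrow^*\beta$ imply $A\Rightarrow^*\alpha B\gamma$.

An NTS WFG has no chain rule $A\to B$, since such a rule would give $B\Rightarrow^*A$ and hence a cycle. Similarly, no word has two preterminals. The expression grammar of Muresan (2012) is not NTS: it has chain rules, and its category $E$ derives $1+1*1$ and $1+1$, but not $E*1$.

Under separability, one can generalize without consulting any further example.

**Theorem 1.** *An unambiguous NTS WFG $G$ can be computed in polynomial time from its lexicon, its start symbol and any of its representative sets.*

*Proof.* For each $\langle w,A\rangle\in E_R$, start with the rule that rewrites $A$ as the preterminals of $w$. While the right-hand side of some rule $B\to\beta$ is a proper factor of another right-hand side, replace that occurrence by $B$.

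The current rule $A\to\delta$ for $\langle w,A\rangle$ always satisfies $|\delta|\ge2$ and $A\Rightarrow_G^*\delta\Rightarrow_G^*w$. This holds initially because $G$ has no chain rules, and the NTS property preserves it. Each step shortens a rule, so the process stops in polynomial time.

Suppose that some rule $r$ of $G$ differs from the final rule $A\to\delta$ for its representative $\langle w,A\rangle$. Choose such an $r$ of least height. By unambiguity, the tree of $A\Rightarrow_G^*\delta$ is an upper part of the unique tree of $\langle w,A\rangle$. Since $A\to\delta$ is not $r$, this part has an internal node other than the root.

The rule at a lowest such node has smaller height than $r$, so it is one of the final rules. Its right-hand side is a factor of $\delta$, and the factor is proper because $r$ is not a chain rule. The process could therefore have continued, a contradiction. □

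From now on we do not assume separability.

### 2.2 Boolean Lattice as Search Space

**Definition 2.** *Data are **elementary** if:*

1. *words and preterminals are in bijection;*
2. *the strings of the representatives are pairwise distinct and have at most two words;*
3. *each category $A$ has exactly one representative with a single word, called its name $\dot A$;*
4. *every example has at most three words.*

As in Muresan's example, no representative contains another representative of several words. We put $\dot a=a$ for a word $a$.

**Lemma 1.** *For elementary data, the WFGs with representative set $E_R$ are exactly those consisting of the rules $A\to\dot A$ and, for each $\langle ab,A\rangle\in E_R$, one rule $A\to PQ$ with $\dot P=a$ and $\dot Q=b$.*

*Proof.* Each such grammar is a WFG under any total order with the preterminals lowest and $S$ highest. It has $E_R$ as a representative set, because rewriting a category as its name gives a tree of least height for that category.

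Conversely, let a WFG have $E_R$ as a representative set. Call a rule *good* if dotting the symbols of its right-hand side gives its representative string. A good rule with one symbol on the right is $A\to\dot A$, since $A\to A$ is a cycle.

Suppose some rule is not good. Take such a rule $r$ of least height, and a tree of least height with root rule $r$ that yields its representative string $w$. All rules below the root are good. Hence a non-root node whose yield is a single word $a$ has a label $P$ with $\dot P=a$.

If $r$ had $|w|$ symbols on the right, it would be good. So $r$ has one symbol on the right and $|w|=2$. A binary rule below the root then has yield $w$. That rule is good, so its representative string is also $w$, which contradicts distinctness. □

*Remark.* We have read Muresan's derivation length as tree height. It can also be read as the first stage of bottom-up derivation at which a string appears, regardless of category. Lemma 1 still holds. Every category derives a single word, so the chain rules are then exactly the rules with one-word representatives. Each category thus has one chain rule and derives no single word except its name. For the targets of Theorems 1 and 5 the two readings coincide.

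Call a position in a binary rule *raised* if it holds a category rather than a word. By Lemma 1, a grammar is determined by its set of raised positions, so the search space is a Boolean lattice.

The specialization steps are exactly the lowerings of one position, since a rule with three symbols on the right derives no representative. Distinct rules have distinct right-hand sides, so the generalization steps are exactly the raisings of one position.

We now build elementary data that leave only the directions of recursion open.

**Definition 3.** *A **scheme** is a family of context-free grammars $K_d$, $d\in\{0,1\}^n$, with start symbol $S$, such that:*

1. *For each $i\le n$, a nonterminal $N_i$ has exactly the three rules of Figure 1 in direction $d_i$, over words $e_i$ and $s_i$. These $2n$ words are distinct.*
2. *All other rules are independent of $d$ and have at least two symbols on the right.*
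3. *With each $N_i$ read as $e_i$, no two rules of $K_d$ end in the same two symbols.*
4. *Every nonterminal is reachable and derives a string of words.*

We write $\tau_{i,0}=s_ie_ie_i$ and $\tau_{i,1}=e_is_ie_i$. Thus $N_i$ derives $\tau_{i,b}$ if and only if $d_i=b$.

We turn $K_d$ into a WFG $G_d$ in two steps. First, split each rule $A\to X_1\cdots X_k$ with $k\ge3$ into
$$A\to X_1A_1,\quad A_1\to X_2A_2,\quad\dots,\quad A_{k-2}\to X_{k-1}X_k,$$
using fresh nonterminals for each rule. Second, give every nonterminal $A$ the two *private rules*
$$A\to\dot A,\qquad A\to[_A\ ]_A,$$
with fresh words $\dot A$, $[_A$ and $]_A$. The exception is that $N_i$ keeps its existing name $e_i$ and receives only the second private rule. All these nonterminals are categories, and each word gets its own preterminal.

The *data of the scheme* are as follows. The set $E_R$ contains $\langle\dot A,A\rangle$ for each category $A$, and $\langle\dot P\dot Q,A\rangle$ for each binary rule $A\to PQ$. The set $E_{gen}$ also contains $\langle e_ie_ie_i,N_i\rangle$ for each $i$. Finally, for each binary rule $A\to PQ$ other than the $n$ rules that depend on $d$, it contains
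$$\langle\,[_P\ ]_P\ \dot Q,\ A\rangle\ \text{ if $P$ is a category},\qquad \langle\dot P\ [_Q\ ]_Q,\ A\rangle\ \text{ if $Q$ is a category}.\tag{1}$$

These data do not depend on $d$, and their size is linear in that of $K_d$. They are elementary, because freshness and condition 3 make the representative strings distinct.

**Lemma 2.** *$G_d$ is unambiguous if and only if $K_d$ is.*

*Proof.* Splitting rules preserves ambiguity and unambiguity, and adding rules preserves ambiguity. It remains to show that the private rules create no ambiguity.

Take two distinct trees of $G_d$ with the same root and yield. Each fresh word occurs in only one rule, so the two trees use the same private rules over the same spans. At each such node, labelled $A$, substitute a fixed tree of the split grammar with root $A$. The two results have the same yield.

No two category nodes in a tree of the split grammar share a span. The substitution can therefore be undone from the spans alone, so the results are distinct. Hence the split grammar is ambiguous. □

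**Lemma 3.** *The tops of the data of a scheme are exactly the grammars $G_d$ for which $K_d$ is unambiguous.*

*Proof.* Consider any grammar of the form given by Lemma 1. Among the examples with at most two words, each rule derives only its own representative. In a tree with three words, one child of the root spans two words, and these must form a representative string.

No representative begins with $]_P$. So the first example in (1) can be derived only by the rule for $\dot P\dot Q$, and that rule derives it exactly when its first position is raised. No representative ends with $[_Q$, so the same holds for the second example and the second position. The example $e_ie_ie_i$ can be derived only by the rule for $e_ie_i$, which derives it exactly when at least one of its positions is raised.

Call a position *required* if it has an example of the form (1). Call the two positions of $e_ie_i$ a *pair*, and all other positions *idle*. The grammar covers $E_{gen}$ exactly when all required positions, and at least one position of each pair, are raised.

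If an idle position is raised, lowering it leaves $\mathbb S$ of its rule unchanged. The same is true of either position of a pair when both are raised. Condition (c) fails in both cases, so every top is some $G_d$.

Conversely, $G_d$ covers $E_{gen}$. Raising any further position leaves $\mathbb S$ of its rule unchanged, which gives (b). In $G_d$, and in every grammar specialized from it, a raised position is either required or the only raised member of its pair. Lowering it loses an example, which gives (c). So $G_d$ is a top exactly when it is unambiguous, and Lemma 2 applies. □

We use the following form of the reduction to the modified Post correspondence problem (Hopcroft and Ullman, 1979, Chapter 8). From a Turing machine $M$ one can compute, in polynomial time, an alphabet $\Gamma\supseteq\{0,1,q,\#\}$ and pairs $(u_j,v_j)$ of nonempty strings over $\Gamma$. The pairs include $(0,0)$ and $(1,1)$. The machine accepts $d\in\{0,1\}^+$ if and only if
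$$q\,d\,\#\,u_{j_1}\cdots u_{j_m}=v_{j_1}\cdots v_{j_m}\quad\text{for some } j_1,\dots,j_m.\tag{2}$$

**Theorem 2.** *From a Turing machine $M$ and $n\ge1$ one can compute, in time polynomial in $|M|$ and $n$, elementary data $\mathcal D(M,n)$ and strings $t_1,\dots,t_n$ with the following properties, for a family of WFGs $G_d$, $d\in\{0,1\}^n$.*

1. *The tops of $\mathcal D(M,n)$ are exactly the $G_d$ such that $M$ does not accept $d$.*
2. *$t_i\in L(G_d)$ if and only if $d_i=0$.*
3. *The size of $\mathcal D(M,n)$ is at most $\kappa n+\kappa_M$, where $\kappa$ is an absolute constant and $\kappa_M$ depends only on $M$.*

*Proof.* Let $\triangleright$, $\diamond$, $c$, $p_j$, $e_i$ and $s_i$ be distinct words outside $\Gamma$. For $u\in\Gamma^*$, obtain $\bar u$ by replacing each bit $b$ with $b\,\diamond$. Obtain $\hat u$ by replacing each bit $b$ with a nonterminal $B_b$. Besides the rules for the $N_i$, the grammar $K_d$ has the following rules, for all $i$ and $j$:

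$$\begin{aligned}
S&\to \triangleright\ q\ N_1\diamond N_2\diamond\cdots N_n\diamond\#\ X\ \mid\ \triangleright\ Y\\
X&\to \bar u_j\ X\ p_j\ \mid\ Z\ c\\
Y&\to \hat v_j\ Y\ p_j\ \mid\ c\ Z\\
Z&\to c\ c\\
B_0&\to 0\,\diamond\ \mid\ s_i\ e_i\ C_i\\
B_1&\to 1\,\diamond\ \mid\ e_i\ s_i\ C_i\\
C_i&\to e_i\,\diamond
\end{aligned}$$

By inspection this is a scheme. Let $\mathcal D(M,n)$ be its data. The size and time bounds follow from the construction.

The letters of $\Gamma-\{0,1\}$, the strings $b\,\diamond$ and the strings $\tau_{i,b}\,\diamond$ form a prefix code $\mathcal C$. Let $\pi:\mathcal C^*\to\Gamma^*$ be the decoding that keeps the former letters and sends $b\,\diamond$ and $\tau_{i,b}\,\diamond$ to $b$. Then $B_b$ derives exactly the codewords that decode to $b$. The strings of $X$ and $Y$ are, respectively,
$$\bar u_{j_1}\cdots\bar u_{j_m}\ ccc\ p_{j_m}\cdots p_{j_1}\qquad\text{and}\qquad y\ ccc\ p_{j_m}\cdots p_{j_1},$$
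where $m\ge0$, $y\in\mathcal C^*$ and $\pi(y)=v_{j_1}\cdots v_{j_m}$.

Each of these strings has one tree from its nonterminal: the suffix determines the recursive rules, and $y$ factors uniquely over $\mathcal C$. The nonterminals $N_i$, $B_b$, $C_i$ and $Z$ are also unambiguous. The first $S$-rule derives each of its strings once, because the first $n$ diamonds delimit the yields of the $N_i$. Hence $K_d$ is ambiguous exactly when the two $S$-rules derive a common string.

A common string exists exactly when, for some indices $j_1,\dots,j_m$ and strings $w_i$ derived from $N_i$, the string
$$y=q\ w_1\diamond\cdots w_n\diamond\#\ \bar u_{j_1}\cdots\bar u_{j_m}$$
lies in $\mathcal C^*$ and decodes to $v_{j_1}\cdots v_{j_m}$. A codeword beginning with $e_i$ or $s_i$ ends at the next diamond. So $y\in\mathcal C^*$ exactly when each $w_i$ is $\tau_{i,0}$ or $\tau_{i,1}$, that is, when $w_i=\tau_{i,d_i}$ for all $i$. In that case
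$$\pi(y)=q\,d\,\#\,u_{j_1}\cdots u_{j_m}.$$
By (2), $K_d$ is ambiguous exactly when $M$ accepts $d$. Lemma 3 gives property 1.

Let $t_i=\triangleright\ q\ w_1\diamond\cdots w_n\diamond\#\ ccc$, with $w_i=\tau_{i,0}$ and $w_h=e_h$ for $h\ne i$. It contains no word of a private rule, so it belongs to $L(G_d)$ exactly when it belongs to $L(K_d)$. The second $S$-rule cannot derive it, since its only string without any $p_j$ is $\triangleright\,ccc$. The first derives it exactly when $d_i=0$. □

On $\mathcal D(M,n)$, greedy generalization raises all required positions and one position of each pair. It therefore ends at some $G_d$, which covers the examples. Whatever direction is imposed, this grammar need not be a top.

### 2.3 Non-Learnability Theorem

A *search procedure* is an algorithm that reads data and prints a finite or infinite sequence of context-free grammars, its *guesses*. A guess is *right* if it generates the language of some top. The procedure is *correct* if it eventually prints a right guess on all elementary data that have a top. It need not halt, recognize a right guess, or respect any time bound.

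**Theorem 3 (Non-Learnability Theorem).** *Let $\kappa$ be the constant of Theorem 2. For every correct search procedure there is a constant $\kappa'$ with the following property. For every $n\ge1$, there are elementary data of size at most $\kappa n+\kappa'$, with exactly one top, on which the procedure prints at least $2^n-1$ wrong guesses before a right one.*

*Conversely, some correct procedure prints at most $2^\ell$ guesses on all elementary data of size $\ell$.*

*Proof.* Define the *signature* of a grammar $H$ as the $n$-bit string whose $i$-th bit is 0 exactly when $t_i\in L(H)$. It is computable and depends only on $L(H)$. By Theorem 2, the signature of $G_d$ is $d$.

By the recursion theorem, a Turing machine may be defined using its own description (Sipser, 2013, Section 6.1). Let $M$ act as follows on an input $d$ of length $n\ge1$. It computes $\mathcal D(M,n)$ and runs the search procedure on these data. It records the signatures of the successive guesses, stopping once $2^n-1$ distinct signatures have been recorded. It accepts if and when $d$ is recorded.

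Fix $n$. The simulated run is the same for all inputs of length $n$. The accepted inputs of this length therefore form the set $W$ of the first $2^n-1$ distinct signatures, or of all signatures if fewer appear. Since $|W|<2^n$, Theorem 2 shows that $\mathcal D(M,n)$ has a top.

The procedure must therefore print a right guess. The first right guess has the language of some top $G_d$, so its signature is a string $d\notin W$. It was not recorded, so $2^n-1$ other signatures appeared before it. Thus at least $2^n-1$ wrong guesses precede it. Moreover $|W|=2^n-1$, so $G_d$ is the only top. We take $\kappa'=\kappa_M$.

For the converse, print all grammars of Lemma 1. There are at most $\ell$ positions that can be raised. □

Taking $n=1$ rules out every procedure that makes a single guess.

**Corollary 1.** *No algorithm outputs a top, or even a context-free grammar for the language of a top, on all elementary data that have one.*

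Supplying the order on the nonterminals does not help, since one order serves all the $G_d$. If the learner need only succeed on data with a unique top, the problem becomes solvable, but with no bound on its cost.

**Corollary 2.** *Some algorithm outputs the top on all data that have exactly one. No such algorithm has a computable time bound, even on elementary data with exactly one top.*

*Proof.* A right-hand side is never longer than a string it derives. Hence only finitely many grammars have $E_R$ as a representative set, and each has finitely many specializations. We can list these grammars and test every condition for being a top except unambiguity. We then search the survivors in parallel for ambiguous strings, until only one survivor remains.

Now let $Q$ be any decidable set, with characteristic function $\chi_Q$. From $x$ we can compute in polynomial time a machine $M_x$ that accepts a bit $d$ exactly when $d\ne\chi_Q(x)$. The unique top of $\mathcal D(M_x,1)$ has signature $\chi_Q(x)$.

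Suppose the top can be found in time $f$, where $f$ is computable and, without loss of generality, increasing. Then $Q$ can be decided, for all sufficiently long $x$, in time bounded by a fixed polynomial in $2^{|x|}+f(2^{|x|})$. This computable bound does not depend on $Q$. But for every computable time bound some decidable set exceeds it (Hopcroft and Ullman, 1979, Chapter 12). □

### 2.4 Deterministic Targets and Complete Data

The preceding results rely on the undecidability of ambiguity. One can avoid this by requiring the target to be LR($k$) for a fixed $k$ (Knuth, 1965). The choice of directions is then still intractable.

**Theorem 4.** *Consider elementary data that have a top and all of whose tops are LR(17). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs a context-free grammar for the language of a top on all such data.*

*Proof.* Take a 3-CNF formula in which each of the variables $1,\dots,n$ occurs and each clause has three distinct variables. Suppose clause $j$ has variables $x,y,z$ and is falsified by the values $b_1,b_2,b_3$. Give it the two rules
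$$\begin{aligned}
S&\to p_j\ N_x\diamond N_y\diamond N_z\diamond X\ p_j,\\
S&\to p_j\ \tau_{x,b_1}\diamond\tau_{y,b_2}\diamond\tau_{z,b_3}\diamond Y\ p_j.
\end{aligned}$$
Add $X\to Zc$, $Y\to cZ$, $Z\to cc$ and the rules for the $N_i$. This is a scheme.

The only possible ambiguity in $K_d$ is between the two rules of one clause. It occurs exactly when $d$ falsifies that clause. By Lemma 3, the tops are the $G_d$ for which $d$ satisfies the formula.

We check that these tops are LR(17). Let $G'$ be $G_d$ without the $S$-rules arising from the second rule of each clause. In the LR(0) automaton of $G'$, the only conflicting pairs of kernel items are $N_i\to e_i\,\cdot$ and $N_i\to e_i\cdot N_i$, for $d_i=1$. No other state has a conflict. This state shifts $e_i$, $s_i$ and $[_{N_i}$, none of which can follow $N_i$. So $G'$ is LR(1).

A violation of the LR(17) condition in $G_d$ consists of rightmost derivations of forms $\delta w$ and $\delta w'$, where $w$ and $w'$ are strings of words that agree when truncated to length 17. The first form has a handle ending at the end of $\delta$, and the second has a different handle.

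The two derivations cannot both lie in $G'$. A derivation outside $G'$ leads only to sentences of at most 17 words. As $\delta$ is nonempty, one of $w,w'$ is then shorter than 17, so $w=w'$. One form thus has two handles, contradicting the unambiguity of $G_d$.

For each $i$, take a clause containing variable $i$. Let $t_i$ be the string obtained from its first rule by replacing $N_i$ with $\tau_{i,0}$, each other $N_h$ with $e_h$, and $X$ with $ccc$. Then $t_i\in L(G_d)$ exactly when $d_i=0$. A grammar for the language of a top therefore yields a satisfying assignment in polynomial time. Running the supposed algorithm up to its time bound and checking the assignment would decide 3-SAT. □

Theorems 2–4 concern the sufficiency of the conformal property. In their instances, $n$ further examples $\langle\tau_{i,d_i},N_i\rangle$ would single out $G_d$ among the $2^n$ candidates. When representatives may overlap, however, no amount of further data removes the hardness. The next result also applies to the weakest reading of the Learnability Theorem, in which the output only has to cover the examples.

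**Theorem 5.** *Consider data, not necessarily elementary, that have a top $G$ with $E_{gen}=Ob(G)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs, on all such data, a WFG that has $E_R$ as a representative set and covers $E_{gen}$. This holds even if the output may be ambiguous.*

*Proof.* We reduce from positive one-in-three satisfiability, which is NP-complete (Garey and Johnson, 1979, problem LO4). Each clause consists of three distinct variables, and exactly one must be true.

Number the occurrences of variables $1,\dots,h-1$. The words are $a$, $\#$ and the following *markers*: $c_j$ and $c'_j$ for each clause $j$, and $p_{o,o'}$ for each ordered pair of distinct occurrences of the same variable. For an occurrence $o$ in clause $j$, let $Z_o$ consist of:

- $c_j$ and $c'_j$;
- all markers $p_{o,o'}$;
- all markers $p_{o',o''}$ in which $o''\ne o$ is an occurrence in clause $j$.

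Put $W_o(z)=a^o z\,a^{h-o}$. With $z$ ranging over $Z_o$, and $j$ denoting the clause of $o$, let
$$\begin{aligned}
E_R&=\bigcup_{o,z}\{\langle W_o(z),B_o\rangle,\ \langle\#W_o(c_j),S\rangle,\ \langle a^hc_ja^h,S\rangle\},\\
E_{gen}&=\bigcup_{o,z}\{\langle W_o(z),B_o\rangle,\ \langle\#W_o(z),S\rangle,\ \langle a^hz\,a^h,S\rangle\}.
\end{aligned}$$

Let $H$ have $E_R$ as a representative set. Call a rule *literal* if its right-hand side has no category, and is therefore its representative string. Every tree rooted in a category uses a literal rule. The only representative string that is a factor of $W_o(z)$ is $W_o(z)$ itself. So all rules for the $B_o$ are literal.

Every string derived from a category contains a marker. Each rule for $S$ therefore has at most one category on the right. A rule for $S$ without $S$ on the right derives only strings of the forms $a^hz\,a^h$ and $\#W_o(z)$. Every string of $S$ thus contains one of these, and none is a proper factor of a representative. Since $S\to S$ is excluded, $S$ occurs on no right-hand side.

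Hence the rule for $a^hc_ja^h$ is either literal or $S\to a^{h-o}B_o\,a^o$ for an occurrence $o$ in clause $j$. In the latter case we say that $o$ is *selected*.

Suppose $H$ covers $E_{gen}$. The example $a^hc'_ja^h$ forces clause $j$ to select an occurrence. The string $a^hp_{o,o'}a^h$ then gets one tree if $o$ is selected, one tree if $o'$ is not selected, and no others. Covering all these strings means that each variable is selected in all of its occurrences or in none. The selected variables therefore form a solution.

Conversely, given a solution, let $G$ have the literal rules for the $B_o$, all rules $S\to\#B_o$, and the rules selecting the true occurrences. By the count above, $G$ is unambiguous and $Ob(G)=E_{gen}$. All trees with a given root rule have equal height, so $E_R$ is representative.

No right-hand side of $G$ is a factor of another, which gives (b). Every specialization step turns a rule deriving at least two examples into a literal rule, which gives (c). So $G$ is a top. As in Theorem 4, the supposed algorithm would decide whether a solution exists. □

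## 3 Conclusions

We have examined how far the learnability theorem for Well-Founded Grammars can be taken. For unambiguous, non-terminally separated targets, the representative set suffices by itself. Without separability, a representative set and a conformal generalization set admit no learning algorithm. On elementary data of size $\ell$, the worst-case number of guesses is $2^{\Theta(\ell)}$, although the hard instances leave open only the choice between left and right recursion. The problem is NP-hard for LR(17) targets and, when representatives overlap, for complete data.

Our lower bounds use a vocabulary that grows with the instance, and they concern the context-free backbone. They do not exclude learning from semantic annotations that distinguish the two directions, as Lexicalized Well-Founded Grammars are intended to provide. They show that a guarantee of that kind needs an assumption beyond the conformal property.
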